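# The sign of a SiAM: Recovering a hybrid of single index and additive models from its decision boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** A SiAM is the sum of a single index term and an additive term. We ask what can be learned about it when only its sign is identified, as happens when the response is dichotomized and the error has median zero but unknown heteroscedasticity. For twice continuously differentiable components, we show that a connected regular piece of the zero set determines the function up to scale near a dense set of its points. The condition is that five partial derivatives, and the second derivatives of three additive components, are nonzero on a dense subset of the piece. Neither number can be lowered. With four covariates, identification is guaranteed exactly when the number of nonlinear additive components and the number of covariates in the index add up to at least seven. Under a nonlinearity condition on the link, the individual components are identified too, up to the usual normalizations, on the ranges that the piece crosses. For normalized components of Hölder order $s>3$ and a regular, transversal boundary, the recovery is Lipschitz stable. Under a two-sided margin condition with exponent $\gamma$, a maximum score estimator then attains the local minimax $L_1$ rate $n^{-s/\{(2\gamma+1)s+1\}}$.

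**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 62H30, 53A60.

**Keywords and phrases:** Additive models, binary response, identifiability, maximum score, minimax rate, single index models, web geometry.

## 1. Introduction

Additive models [6] and single index models [7] are two standard ways of keeping nonparametric regression feasible with several covariates. Ma, Lian, Liang and Carroll [8] added the two structures together and called the result a SiAM. They proved that, under mild conditions, the regression function determines its components.

Many data sets reveal much less than the regression function. If the response is recorded only as positive or negative, and the error has conditional median zero but is otherwise unrestricted, then only the sign of the function is identified [10]. Likewise, an optimal treatment rule records only the sign of a treatment contrast. For a single index model the loss is severe, since the sign tells us only where the link is positive. One would expect the larger SiAM to fare worse. This leads to three questions: (i) can the sign of a SiAM determine its index, link and additive components? (ii) How many covariates does this take? (iii) How accurately can the components be estimated from binary responses?

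We show that nonlinear additive components make the link identifiable. Five active covariates, three of which have nonlinear additive components, are enough, and both numbers are sharp. For four covariates we find the exact condition on the counts. Under further smoothness, transversality and margin conditions, the components can be estimated at the rate for a boundary curve in the plane.

Identification from signs is classical for linear functions [10]. Nonparametric versions use restrictions such as homogeneity, or a covariate that enters in a known way [11]. Purely additive representations of ordered categories are studied in conjoint measurement [3]. None of these covers an unknown link and index alongside unknown additive terms.

The closest mathematical work is in web geometry. If two SiAMs share a zero set, then the $p$ covariates and the two indices satisfy four additive relations on it. For analytic webs in general position, Chern's bound [5, 12] allows only three independent relations when $p\ge5$, so the number five can be anticipated from that bound. However, general position is partly an assumption about the unknown competitor, and it fails whenever either index omits two covariates. The bound also permits four relations when $p=4$. We assume nothing about the competitor except that it is a twice continuously differentiable SiAM.

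Our proofs borrow several ideas. Comparing a diagonal matrix with one of low rank is familiar from factor analysis [1]. The coordinates and quadratic identities used for $p=4$ are modelled on the classical treatment of double translation hypersurfaces; see [12, Chapter 4]. The stability proof uses the smoothing effect of conditional expectations, in the spirit of [2, 4]. The analysis of the classification error follows [9, 13]. What is new at that stage is the passage from the boundary to the components.

Section 2 gives the identifiability results. Section 3 defines the estimator, and Section 4 establishes stability and rates. Section 5 contains closing remarks. Counterexamples, conditions and proofs are in the Appendix.

## 2. The model and identifiability

Let $\mathcal X\subset\mathbb R^p$ be an open box. By a SiAM we mean a function

$$F(x)=g(\alpha^\top x)+m_1(x_1)+\cdots+m_p(x_p),\qquad \|\alpha\|=1,\tag{1}$$

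with twice continuously differentiable components. Write $m_0=g$, $y_0=u=\alpha^\top x$ and $y_j=x_j$, so that $F=\sum_{j=0}^p m_j(y_j)$. Let $d$ be the number of nonzero entries of $\alpha$.

We observe $X$ and $Z=\operatorname{sgn}\{F(X)+\varepsilon\}$, where $\operatorname{sgn}(t)$ is $1$ for $t>0$ and $-1$ otherwise. If the conditional law of $\varepsilon$ is continuous with unique median zero, then $\eta(x)=E(Z\mid X=x)$ has the sign of $F(x)$. Nothing more is identified. Indeed, if $\widetilde F(X)/F(X)>0$ almost surely, then $\widetilde F$ with error $\varepsilon\widetilde F(X)/F(X)$ generates the same data.

A *piece of the boundary* of $F$ is a nonempty, connected, relatively open subset $S$ of $\{x\in\mathcal X:F(x)=0,\ \nabla F(x)\ne0\}$. Any continuous function with the same sign as $F$ vanishes on $S$. We say that $S$ *determines* $F$ if, for every SiAM $\widetilde F$ that vanishes on $S$, there is a constant $c$ such that

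$$\widetilde F=cF\quad\text{on an open subset of }\mathcal X\text{ that contains a dense subset of }S.\tag{2}$$

If $\widetilde F$ has the same sign as $F$, then necessarily $c>0$.

**Theorem 2.1.** *A piece $S$ determines $F$ if either of the following holds on a dense subset of $S$.*

- *(i) At least five partial derivatives of $F$ are nonzero, and at least three of $m_1''(x_1),\ldots,m_p''(x_p)$ are nonzero.*
- *(ii) $p=4$, all four partial derivatives are nonzero, and at least $7-d$ of $m_1''(x_1),\ldots,m_4''(x_4)$ are nonzero.*

*Suppose in addition that*

$$\begin{aligned}&d\ge3\text{ and }g''\not\equiv0\text{ on }y_0(S),\quad\text{or}\\&d=2\text{ and }g''\text{ is constant on no open subinterval of }y_0(S).\end{aligned}\tag{3}$$

*If $c\neq0$ in (2), then $\widetilde\alpha=\pm\alpha$. When the index is oriented so that $\widetilde\alpha=\alpha$, we have $\widetilde m_j=cm_j+A_j$ on $y_j(S)$ for $0\le j\le p$, where the $A_j$ are affine and $\sum_{j=0}^pA_j(y_j)\equiv0$.*

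Condition (3) is close to the condition of Theorem 2.1 in [8], where the whole function is known. The affine terms are the same ambiguity that the canonical form in [8] removes.

Say that $F$ has *type* $(p,r,d)$ on $S$ if, throughout $S$, all $p$ partial derivatives and $g''(u)$ are nonzero, and exactly $r$ of $m_1''(x_1),\ldots,m_p''(x_p)$ are nonzero. Call a type *identifiable* if $S$ determines $F$ whenever $F$ has that type on $S$.

**Theorem 2.2.** *Let $p\ge2$ and $0\le r\le p$.*

- *(i) The types $(p,r,d)$, $2\le d\le p$, are all identifiable if and only if $p\ge5$ and $r\ge3$.*
- *(ii) For $2\le d\le4$, the type $(4,r,d)$ is identifiable if and only if $r+d\ge7$.*

**Remark 1.** Conditions (i) and (ii) of Theorem 2.1 are open. If one of them holds at a single boundary point, it holds on a small piece around that point. For real analytic components, it then holds on a dense subset of every piece containing that point.

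**Remark 2.** Lemma A.1 gives two extensions at no cost. If the competitor is required to have the same index, the numbers five and three in Theorem 2.1(i) become four and two. If both models have an arbitrary $C^2$ function of $K$ indices in place of $g$, the first assertion of that theorem holds with $2K+3$ and $2K+1$. We do not claim that these numbers are sharp.

## 3. Estimation

Let $\mathcal X=(0,1)^p$, and fix $s>3$ and $L>0$. Fix nondegenerate compact intervals $J_0\subset[-p,p]$ and $J_1,\ldots,J_p\subset(0,1)$ on which the components are to be estimated. Let $\Theta$ consist of all $\theta=(\alpha,m_0,\ldots,m_p)$ with the following properties:

- $\|\alpha\|=1$ and $\alpha_1\ge0$;
- $m_0$ on $[-p,p]$ and $m_1,\ldots,m_p$ on $[0,1]$ have Hölder norms of order $s$ at most $L$;
- $|F|+\|\nabla F\|\ge1/L$ on $[0,1]^p$;
- the affine terms and the scale are fixed by

$$\int_{J_j}m_j=0\ \ (1\le j\le p),\qquad\int_{J_1}t\,m_1(t)\,dt=0,\qquad\sum_{j=1}^p\int_{J_j}|m_j|=1.\tag{4}$$

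We give $\Theta$ the topology of convergence of $\alpha$ and $C^3$ convergence of the components. It is compact by the Arzelà–Ascoli theorem.

Let $(X_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Z)$. With $\gamma\ge0$ the margin exponent in Condition (C3), put

$$\epsilon_n=n^{-s/\{(2\gamma+1)s+1\}}.$$

**Step I.** Choose a finite set $\Theta_n\subset\Theta$ such that every $F_\theta$, $\theta\in\Theta$, is within $\epsilon_n$ in supremum norm of some $F_{\theta'}$ with $\theta'\in\Theta_n$. By the entropy bound for Hölder balls [15, Theorem 2.7.1], we can and do take $\log|\Theta_n|\le C\epsilon_n^{-1/s}$.

**Step II.** Let $\widehat\theta$ maximize the score $\sum_{i=1}^nZ_i\operatorname{sgn}F_\theta(X_i)$ over $\Theta_n$.

## 4. Asymptotic properties

We measure the distance between components, and between decision rules, by

$$\delta(\widetilde\theta,\theta)=\|\widetilde\alpha-\alpha\|+\sum_{j=0}^p\int_{J_j}|\widetilde m_j-m_j|,\qquad D(\widetilde\theta,\theta)=\operatorname{vol}\{x\in\mathcal X:\operatorname{sgn}\widetilde F(x)\ne\operatorname{sgn}F(x)\}.$$

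**Theorem 4.1.** *Let $\theta^0$ satisfy Conditions (C1) and (C2) in the Appendix. There are a neighborhood $\mathcal N$ of $\theta^0$ in $\Theta$ and a constant $C$ such that*

$$\delta(\widetilde\theta,\theta)\le C\,D(\widetilde\theta,\theta)\qquad\text{for all }\theta\in\mathcal N,\ \widetilde\theta\in\Theta.$$

The proof of identifiability differentiates twice, but Theorem 4.1 shows that no derivatives are lost in the recovery. This is what makes the next rate exact.

**Theorem 4.2.** *Let $\theta^0$ and $\mathcal N$ be as in Theorem 4.1, and let $\mathcal P(\theta)$ be the class of laws in Condition (C3). Then*

$$\sup_{\theta\in\mathcal N}\ \sup_{P\in\mathcal P(\theta)}E_P\,\delta(\widehat\theta,\theta)\le C\epsilon_n.$$

*If the constant $M$ in (C3) exceeds a number depending only on $p$, $L$ and $\gamma$, then for some $c>0$ and all large $n$,*

$$\inf_{\bar g}\ \sup_{\theta\in\mathcal N}\ \sup_{P\in\mathcal P(\theta)}E_P\int_{J_0}|\bar g-g|\ge c\epsilon_n,$$

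*where the infimum is over all estimators. In that case $\epsilon_n$ is the minimax rate for $\delta$ on $\mathcal N$.*

**Remark 3.** Suppose $\varepsilon$ is conditionally normal with mean zero and an unknown measurable variance function bounded away from zero and infinity. Then $\gamma=1$, and the rate is $n^{-s/(3s+1)}$. For an unstructured boundary of smoothness $s$, the rate for $D$ is $n^{-s/\{(2\gamma+1)s+p-1\}}$ [9, 13]. The rate $\epsilon_n$ is the case $p=2$ of this expression.

## 5. Discussion

A single index model hides its link when the response is dichotomized under unknown heteroscedasticity. Adding enough nonlinear main effects exposes the link. In the setting of treatment choice, this means that under Theorem 2.1 the optimal rule determines the relative sizes of the components of a SiAM contrast, on the ranges crossed by the boundary.

Several matters remain open. Our estimator uses an exhaustive search and knowledge of $s$, $L$ and $\gamma$. We have not found its limit distribution, nor the best rate for $\alpha$ alone. Finally, Theorem 2.2 classifies types and does not list all the exceptional functions within a type that is not identifiable.

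## Appendix

### A.1. Examples about identifiability

In the first three rows of Table 1, $v=x_{p-d+1}+\cdots+x_p$ with $d\ge2$. We require $d\ge p-2$ in the first and third rows, and $d\ge p-1$ in the second. In the last two rows, $R=1/x_1+1/x_2$, so that $\log R=\log(x_1+x_2)-\log x_1-\log x_2$.

**Table 1.** *Pairs of SiAMs with the same sign.*

| Type of $F$ | $F$ | $\widetilde F$ |
|---|---|---|
| $(p,0,d)$ | $e^v-x_1-2x_2$ | $v-\log(x_1+2x_2)$ |
| $(p,1,d)$ | $e^v-x_1^2$ | $v-2\log x_1$ |
| $(p,2,d)$ | $e^v-e^{x_1}-e^{x_2}$ | $v-x_1-\log(1+e^{x_2-x_1})$ |
| $(3,3,3)$ | $e^{x_1+x_2+x_3}-e^{x_1}-e^{x_2}-e^{x_3}$ | $e^{x_3}-e^{-x_1}-e^{-x_2}-e^{x_3-x_1-x_2}$ |
| $(4,3,3)$ | $e^{x_1+x_2+x_3}-e^{x_1}-e^{x_2}-e^{x_4}$ | $e^{x_3}-e^{-x_1}-e^{-x_2}-e^{x_4-x_1-x_2}$ |
| $(4,1,2)$ | $e^{x_1+x_2}+e^{x_1}-x_3-x_4$ | $x_1+\log(1+e^{x_2})-\log(x_3+x_4)$ |
| $(4,3,2)$ | $\log R-\log(1+e^{x_3})-x_4$ | $R-(1+e^{x_3})e^{x_4}$ |
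| $(4,4,2)$ | $\log R-\log(1+e^{x_3})-\log(1+e^{x_4})$ | $R-(1+e^{x_3})(1+e^{x_4})$ |

In each row, take a small box around a zero of $F$ at which the logarithms are defined and all partial derivatives are nonzero. In the fourth and fifth rows, $\widetilde F=e^{-x_1-x_2}F$. In every other row, the pair consists of $A-B$ and $\log A-\log B$ for positive functions $A$ and $B$. Hence the signs agree. On the boundary, the two gradients differ by the factor $e^{-x_1-x_2}$ or $A^{\pm1}$, which is not constant there. Thus (2) fails.

### A.2. Assumptions

Let $e_1,\ldots,e_p$ be the coordinate vectors, and let $F^0=F_{\theta^0}$.

(C1) We have $\theta^0\in\Theta$ and $\alpha^0_1>0$, and $\theta^0$ satisfies the inequalities involving $L$ strictly.

(C2) There is a piece $S$ of the boundary of $F^0$ that satisfies (3) and one of the conditions (i), (ii) of Theorem 2.1, with $J_j\subset y_j(S)$ for $0\le j\le p$. At no point of $S$ does $\nabla F^0$ lie in the span of two of the vectors $\alpha^0,e_1,\ldots,e_p$.

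(C3) For fixed $M\ge1$ and $\gamma\ge0$, $\mathcal P(\theta)$ is the class of laws of $(X,Z)$ such that $X$ has a density between $1/M$ and $M$ on $\mathcal X$ and, almost everywhere,

$$M^{-1}|F_\theta|^\gamma\le\eta\operatorname{sgn}F_\theta\le M|F_\theta|^\gamma.$$

The transversality in (C2) says that the differentials of $y_0,\ldots,y_p$ on $S$ are pairwise independent. By the proof of Lemma A.1, it holds on a dense open subset of any piece satisfying (i) or (ii).

### A.3. Proofs of Theorems 2.1 and 2.2

Write $N=\nabla F$. Linear functions $a_1^\top x,\ldots,a_q^\top x$ have independent differentials on $S$ exactly where $N,a_1,\ldots,a_q$ are linearly independent.

**Lemma A.1.** *Let $\pi$ be the orthogonal projection onto a subspace $W$ of dimension $k\ge1$. Let*

$$F=\Gamma(\pi x)+\sum_{j=1}^pm_j(x_j),\qquad H=\widetilde\Gamma(\pi x)+\sum_{j=1}^pb_j(x_j)$$

*have $C^2$ components, with $H$ defined near a piece $S$ of the boundary of $F$ and vanishing on $S$. Suppose that, on a dense subset of $S$, at least $k+2$ entries of $N$ and at least $k+1$ of the $m_j''(x_j)$ are nonzero. Define $\lambda$ on $S$ by $\nabla H=\lambda N$, and let $\Delta$ be the diagonal matrix with entries $\Delta_j=b_j''-\lambda m_j''$. Then one of the following holds.*

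- *(I) For a constant $c$, $H=cF$ on an open set containing a dense subset of $S$.*
- *(II) On a nonempty open subset of $S$, $N$ has exactly $k+2$ nonzero entries, and $\Delta_j\ne0$ whenever $N_j\ne0$.*

*Proof.* The function $\lambda$ is $C^1$. Differentiating $\nabla H=\lambda N$ along a tangent vector $\tau$ gives $(\nabla^2H-\lambda\nabla^2F)\tau=d\lambda(\tau)N$. A symmetric matrix with this property equals $\ell N^\top+N\ell^\top$ for a vector $\ell$ such that $\ell^\top\tau=d\lambda(\tau)$ for all tangent $\tau$. Hence

$$\Delta=\ell N^\top+N\ell^\top+B,\tag{A.1}$$

where $B=\lambda\nabla^2(\Gamma\circ\pi)-\nabla^2(\widetilde\Gamma\circ\pi)$ is symmetric with range in $W$.

Near a point where the hypothesis holds, choose a set $K$ of $k+1$ indices with $m_j''\ne0$. Since $N$ has at least $k+2$ nonzero entries, the vectors $N$ and $e_j$, $j\in K$, are independent. So $(m_j'(x_j))_{j\in K}$ is a submersion from $S$ to $\mathbb R^{k+1}$ near that point. If $N\in W$ on an open subset, then $(m_j'(x_j))_{j\le p}\in W$ there, which contradicts $\dim W=k$. Therefore the set $S_0$ where the hypothesis holds and $N\notin W$ is open and dense in $S$.

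Suppose first that $d\lambda\not\equiv0$. Choose a nonempty open set $V\subset S_0$ on which $d\lambda\ne0$, one set $K$ can be used, and each $\Delta_j$ is either nowhere zero or identically zero. The space $E=W+\operatorname{span}(N,\ell)$ contains the range of $\Delta$.

Let $j\in K$. If $\Delta_j\ne0$, then $e_j\in E$. If $\Delta_j\equiv0$, then $\lambda=b_j''(x_j)/m_j''(x_j)$, so $d\lambda$ is a nonzero multiple of $dx_j$ and $e_j\in\operatorname{span}(N,\ell)$. Thus $E$ contains $k+2$ independent vectors, and $N,\ell$ are independent modulo $W$.

Choose $\zeta$ orthogonal to $W$ and $N$ with $\ell^\top\zeta=1$. By (A.1), $\Delta\zeta=N$. Since $\Delta$ is diagonal of rank at most $k+2$, (II) follows.

Suppose now that $d\lambda\equiv0$. Then $\lambda$ is a constant $c$, and $G=H-cF$ satisfies $\nabla G=0$ and $\nabla^2G=\rho NN^\top$ on $S$ for a scalar function $\rho$. At a point of $S_0$, choose $\zeta\perp W$ with $N^\top\zeta=1$. The diagonal matrix $\Delta=\rho NN^\top+B$ has rank at most $k+1$, and $\Delta\zeta=\rho N$. Hence $\rho=0$ on $S_0$.

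For $i\ne j$, the derivative $\partial_i\partial_jG$ depends only on $\pi x$, and $\pi:S_0\to W$ is a submersion. So these derivatives vanish on a box around each point of $S_0$. On that box, $\partial_jG$ depends only on $x_j$ and vanishes on $S$, where $x_j$ is a submersion. Hence $G=0$ near the point, which is (I). ∎

The next lemma excludes (II) under condition (ii). Its form (b) is the linearization of form (a), and is needed for Theorem 4.1.

**Lemma A.2.** *Let $F$ and $S$ satisfy condition (ii) of Theorem 2.1. Let $H$ be defined near $S$, vanish on $S$, and have one of the following forms, with $\beta\in\mathbb R^4$ and $b_j\in C^2$:*

- *(a) $H=b_0(\beta^\top x)+\sum_{j=1}^4b_j(x_j)$;*
- *(b) $H=b_0(u)+g'(u)\beta^\top x+\sum_{j=1}^4b_j(x_j)$, where $g\in C^3$.*

*Then (I) holds.*

*Proof.* Apply Lemma A.1 with a two-dimensional $W$ containing $\alpha$ and $\beta$. Suppose (II) holds, so that $\Delta$ is invertible on an open set $V\subset S$. Shrink $V$ so that each $m_j''$, $1\le j\le4$, is nowhere zero or identically zero on it. Call $j$ *curved* or *flat* accordingly.

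After relabelling and rescaling the covariates, and dropping the constraint $\|\alpha\|=1$, there are two possibilities. Either $\alpha=(1,1,1,1)^\top$ and at most one index is flat, or $\alpha=(1,1,1,0)^\top$ and no index is flat.

*Step 1: coordinates.* For form (a), put

$$\mu=\lambda g'(u),\qquad\nu=b_0'(\beta^\top x),\qquad\Sigma=\begin{pmatrix}\lambda g''&0\\0&-b_0''\end{pmatrix}.$$

For form (b), put $\kappa=b_0''+g'''\beta^\top x-\lambda g''$ and

$$\mu=\lambda g'(u)-b_0'(u)-g''(u)\beta^\top x,\qquad\nu=g'(u),\qquad\Sigma=-\begin{pmatrix}\kappa&g''\\g''&0\end{pmatrix}.$$

With $U=(N,\ell,\alpha,\beta)$, equation (A.1) reads

$$\Delta=U\left\{\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\Sigma\right\}U^\top.\tag{A.2}$$

Thus $U$ and $\Sigma$ are invertible. Invertibility of $U$ makes $(\lambda,u,\beta^\top x)$ local coordinates on $S$. The Jacobian of $(\mu,-\nu)$ with respect to $(u,\beta^\top x)$ is $\Sigma$, so $(\lambda,\mu,\nu)$ are local coordinates too. Take $V$ to be a small box in these coordinates.

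The equation $\nabla H=\lambda N$ becomes

$$b_j'(x_j)-\lambda m_j'(x_j)=t_j,\qquad t_j=\alpha_j\mu-\beta_j\nu.\tag{A.3}$$

Because $\Delta_j\ne0$, the quantities $x_j$, $w_j=1/\Delta_j$ and $z_j=m_j'(x_j)$ are continuous functions of $(\lambda,t_j)$.

Put $\langle a,b\rangle=\sum_{j=1}^4w_ja_jb_j$. Inverting (A.2) shows that the Gram matrix of $(\alpha,\beta)$ is $\Sigma^{-1}$, and that $\langle N,N\rangle=\langle N,\alpha\rangle=\langle N,\beta\rangle=0$. Also, $(z_1,\ldots,z_4)^\top=N-g'(u)\alpha$.

For form (a), we add an index $0$, counted as curved, with

$$\alpha_0=1,\quad\beta_0=0,\quad t_0=\mu,\quad z_0=-g'(u)=-\mu/\lambda,\quad w_0=-1/\{\lambda g''(u)\}.$$

Sums below run over $0,\ldots,4$ for (a) and over $1,\ldots,4$ for (b). The inner products above give, for both forms,

$$\sum\alpha_jw_j=\sum\alpha_jw_jz_j=\sum w_jz_j^2=0.\tag{A.4}$$

They also give

$$\text{(a)}\qquad\sum\alpha_j\beta_jw_j=\sum\beta_jw_jz_j=0,\qquad\sum\beta_j^2w_j=T(\nu),\tag{A.5}$$

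$$\text{(b)}\qquad\sum\alpha_j\beta_jw_j=T(\nu),\qquad\sum\beta_jw_jz_j=-\nu T(\nu).\tag{A.6}$$

Here $T=-1/b_0''$ for (a) and $T=-1/g''$ for (b). In both cases $T$ depends only on $\nu$ and never vanishes.

*Step 2: two facts.*

**Fact 1.** If continuous functions of pairwise nonproportional, nonzero linear forms in $(\mu,\nu)$ sum to zero on a rectangle, then each is a polynomial.

This standard fact follows by differentiating the sum, in the sense of distributions, along the kernels of all the forms but one.

**Fact 2.** Suppose that $j$ is curved, $t_j\not\equiv0$, and $z_j$ is rational in $t_j$ for every $\lambda$. Then there are constants $\tau_j,\lambda_j$ and a function $f_j$ such that

$$z_j=\frac{\tau_j-t_j}{\lambda-\lambda_j},\qquad w_j=\frac{f_j(z_j)}{\lambda-\lambda_j}.\tag{A.7}$$

For $j=0$, (A.7) always holds with $\tau_0=\lambda_0=0$. For $j\ge1$, (A.3) says that $t_j=\varphi(z_j)-\lambda z_j$, where $\varphi=b_j'\circ(m_j')^{-1}$. Write $z_j=R_\lambda(t_j)$. For small $h\ne0$, the rational maps $t\mapsto t-hR_\lambda(t)$ and $t\mapsto t+hR_{\lambda+h}(t)$ are inverse to each other on an interval. Hence they have degree one.

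If $R_\lambda$ had a finite pole, then for all but at most one $h\ne0$ the first map would have both that pole and a pole at infinity. This is impossible. So $R_\lambda$ is a polynomial of degree at most one, and it is injective. It follows that $\varphi$ is locally affine, hence $\varphi(z)=\tau_j+\lambda_jz$. Then $\Delta_j=(\lambda_j-\lambda)m_j''(x_j)$, which proves (A.7).

Now divide the indices with $\alpha_j=1$ into *groups* according to the value of $\beta_j$. Call a group *simple* if it consists of a single curved index $j$. For such $j$, Fact 1 and (A.4) show that $w_j$ and $w_jz_j$ are polynomials in $t_j$. So (A.7) holds with a polynomial $f_j$. For fixed $(\mu,\nu)$, both quantities are therefore rational in $\lambda$, and

$$w_j=O(\lambda^{-1}),\qquad w_jz_j=O(\lambda^{-2})\qquad(\lambda\to\infty).\tag{A.8}$$

An identity between rational functions of $\lambda$ that holds on an interval holds identically, so we may let $\lambda\to\infty$ in it.

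*Step 3: form (b).* By (A.4) and (A.6), for every real $a$,

$$\sum\alpha_j(\beta_j-a)w_j=T(\nu),\qquad\sum(\beta_j-a\alpha_j)w_jz_j=-\nu T(\nu).\tag{A.9}$$

Suppose two groups have more than one member, say $\{1,2\}$ and $\{3,4\}$. Take $a=\beta_3$ and divide the second identity by the first. This expresses $\nu$ as a function of $(\lambda,\mu-\beta_1\nu)$, which is impossible.

So at most one group has several members. Let $a$ be its value of $\beta_j$, or any number if there is no such group. If all other groups are simple, the first identity and (A.8) give $T=0$.

Otherwise all $\alpha_j=1$, and there is a flat singleton, whose $z_j$ is a constant $z_*$. By (A.9),

$$\sum(\beta_j-a)w_j(z_j-z_*)=-(\nu+z_*)T(\nu).$$

Only simple groups contribute to the left side, so $(\nu+z_*)T(\nu)\equiv0$. Each case is a contradiction.

*Step 4: form (a), with $\alpha_4=1$ or $\alpha_4=\beta_4=0$.* By (A.4) and (A.5), for all real $a,b$,

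$$\sum(\beta_j-a\alpha_j)(\beta_j-b\alpha_j)w_j=T(\nu),\qquad\sum(\beta_j-a\alpha_j)w_jz_j=0.\tag{A.10}$$

If at most two groups are not simple, we can remove them by the choice of $a$ and $b$. Then (A.8) gives $T=0$, a contradiction.

So at least three groups are not simple. Counting indices shows that all $\alpha_j=1$ and that, after relabelling, the groups are $\{0,3\}$, $\{1,2\}$ and a flat singleton $\{4\}$. Since $z_4$ is constant, (A.4), (A.5) and (A.10) remain valid with $\bar z_j=z_j-z_4$ in place of $z_j$. Taking $a=\beta_1$ and $b=\beta_4$ in (A.10) gives

$$\beta_1\beta_4(w_0+w_3)=T(\nu),\qquad w_0\bar z_0+w_3\bar z_3=0.$$

The sum $w_0+w_3$ does not depend on $\nu$, so it is a nonzero constant. Using (A.4),

$$\bar z_0\bar z_3(w_0+w_3)=-(w_0\bar z_0^2+w_3\bar z_3^2)=w_1\bar z_1^2+w_2\bar z_2^2.$$

The left side is a function of $(\lambda,\mu)$, and the right side is a function of $(\lambda,\mu-\beta_1\nu)$ with $\beta_1\ne0$. Hence $\bar z_0\bar z_3$ depends only on $\lambda$. Thus $z_3$ is rational in $\mu$, and by Fact 2 it is affine and nonconstant in $\mu$. So is $\bar z_0$, and their product cannot be constant in $\mu$. This is a contradiction.

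*Step 5: form (a), with $\alpha_4=0\ne\beta_4$.* Rescale $x_4$ so that $\beta_4=1$ and $t_4=-\nu$. All indices are curved, and (A.10) still holds. By Fact 1, (A.4) and (A.5), both $w_4z_4$ and $w_4z_4^2$ are polynomials in $t_4$. By Fact 2, there is a polynomial $Q$ such that

$$w_4z_4=\frac{Q(z_4)}{\lambda-\lambda_4},\qquad w_4=\frac{Q(z_4)}{\tau_4+\nu}\quad(\nu\ne-\tau_4).$$

At most two groups are not simple. Remove them from the first identity in (A.10) and let $\lambda\to\infty$. This gives $Q(0)/(\tau_4+\nu)=T(\nu)$, so $Q(0)\ne0$.

If at most one group were not simple, the second identity in (A.10) would give $w_4z_4=O(\lambda^{-2})$, contradicting $Q(0)\ne0$. So, after relabelling, the groups are $\{0,3\}$ and $\{1,2\}$. The relations $\sum\alpha_jw_j=\sum\alpha_j\beta_jw_j=0$ give $w_3=-w_0$. The second identity in (A.10), with $a=\beta_1$, becomes

$$\beta_1w_0(z_0-z_3)=Q(z_4)/(\lambda-\lambda_4).\tag{A.11}$$

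The left side does not depend on $\nu$, so $Q$ is constant.

By Fact 1 and (A.4), $w_0z_0^2+w_3z_3^2=w_0(z_0-z_3)(z_0+z_3)$ is a polynomial in $\mu$. By (A.11), so is $z_3$, and hence (A.7) holds for $j=3$. Substituting $\mu=-\lambda z_0$ and $w_0=f_0(z_0)/\lambda$ in (A.11) gives

$$-\beta_1f_0(z_0)(\lambda_3z_0+\tau_3)=Q(0)\,\frac{\lambda(\lambda-\lambda_3)}{\lambda-\lambda_4}.$$

The variables $z_0$ and $\lambda$ vary independently, and the right side is not constant. This last contradiction proves the lemma. ∎

*Proof of Theorem 2.1.* Take $H=\widetilde F$ and a two-dimensional $W$ containing $\alpha$ and $\widetilde\alpha$. Under (i), alternative (II) of Lemma A.1 is impossible. Under (ii), Lemma A.2(a) applies. This proves (2).

By continuity, $\nabla^2\widetilde F=c\nabla^2F$ on all of $S$. As in [8], we use the off-diagonal entries:

$$\widetilde g''(\widetilde\alpha^\top x)\,\widetilde\alpha_i\widetilde\alpha_j=c\,g''(u)\,\alpha_i\alpha_j,\qquad i\ne j,\ x\in S.\tag{A.12}$$

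Assume (3) and $c\ne0$. At a point where $g''(u)\ne0$, (A.12) shows that $\alpha$ and $\widetilde\alpha$ have the same support. If $d\ge3$, ratios of these equations show that the two vectors are parallel.

If $d=2$ and they are not parallel, then $u$ and $\widetilde\alpha^\top x$ have independent differentials wherever $N$ has four nonzero entries. Equation (A.12) then makes $g''$ constant on an interval, contrary to (3).

So we may take $\widetilde\alpha=\alpha$. Now (A.12) gives $\widetilde g''=cg''$ on $y_0(S)$, and the diagonal entries give $\widetilde m_j''=cm_j''$ on $y_j(S)$. These sets are intervals, so the differences $A_j$ are affine on them. The affine function $\sum_jA_j(y_j)$ vanishes with its gradient on $S$, and hence vanishes identically. ∎

*Proof of Theorem 2.2.* Sufficiency follows from Theorem 2.1. Table 1 supplies a counterexample for every $(p,r)$ with $p\le4$ or $r\le2$, and for every $(4,r,d)$ with $d\ge2$ and $r+d\le6$. ∎

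### A.4. Proof of Theorem 4.1

In this proof, symbols without a sequence index or a tilde refer to $\theta^0$.

We use the following observation twice. Suppose that affine functions $A_j$ satisfy $\sum_jA_j(y_j)\equiv0$ and the linear constraints in (4). Then $A_1=0$. Since $\alpha_1\ne0$, all the $A_j$ are constant, and the constraints make them all zero.

*Step 1: choice of intervals.* Each $y_j$ is an open map on $S$. Choose a connected finite union $S'$ of coordinate balls, with closures in $S$, such that the open intervals $I_j=y_j(S')$ contain $J_j$ and (3) holds on $S'$. We claim that

$$\text{for each }j\text{ and }t\in\bar I_j,\text{ some }x^*\in S\text{ has }y_j(x^*)=t\text{ and }y_i(x^*)\in I_i\text{ for all }i\ne j.\tag{A.13}$$

The value $t$ is attained on the closure of one of the balls. If it is attained inside the ball, the claim is clear. Otherwise it is an extreme value, attained at a point $x^*$ where $dy_j$ is normal to the boundary of the ball. By (C2), no other $dy_i$ is normal there. So $y_i(x^*)$ is not an extreme value on the closed ball, and it lies in $I_i$.

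*Step 2: a normalized sequence.* Suppose the theorem is false. Then there are $\theta_k\to\theta^0$ and $\widetilde\theta_k\in\Theta$ such that $D_k=D(\widetilde\theta_k,\theta_k)=o(\delta_k)$, where

$$\delta_k=\|\widetilde\alpha_k-\alpha_k\|+\sum_{j=0}^p\int_{I_j}|\widetilde m_{j,k}-m_{j,k}|>0.$$

Pass to a subsequence with $\widetilde\theta_k\to\widetilde\theta\in\Theta$. Since $\delta_k$ is bounded, $D_k\to0$. Thus $\widetilde FF\ge0$, and $\widetilde F$ vanishes on $S$. The constant in (2) is nonzero because $|\widetilde F|+\|\nabla\widetilde F\|\ge1/L$, so it is positive. Theorem 2.1, the observation above and (4) give $\widetilde\alpha=\alpha$ and $\widetilde m_j=m_j$ on $y_j(S)$. Hence $\delta_k\to0$.

Put $b_{j,k}=(\widetilde m_{j,k}-m_{j,k})/\delta_k$ and $\beta_k=(\widetilde\alpha_k-\alpha_k)/\delta_k$. Along a further subsequence, $\beta_k\to\beta$ and each signed measure $b_{j,k}(t)\,dt$ on $\bar I_j$ converges weakly. Since $\beta_k\perp\widetilde\alpha_k+\alpha_k$, we have $\beta\perp\alpha$.

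*Step 3: strong convergence.* Fix $j$, $t$ and $x^*$ as in (A.13). Some partial derivative of $F$ is nonzero at $x^*$. In a small box around $x^*$, the zero set of $F_k$ is therefore, for large $k$, a graph $\phi_k(\xi)$ over a box $O\subset\mathbb R^{p-1}$. Moreover $\phi_k\to\phi$ in $C^1$, where $\phi$ is a $C^3$ parametrization of part of $S$.

On the coordinate line above $\xi$, the function $F_k$ changes sign at $\phi_k(\xi)$. By its Lipschitz bound, $\widetilde F_k$ keeps its sign within distance $|\widetilde F_k(\phi_k(\xi))|/C$ of that point. Integrating over $\xi$ gives

$$\int_O|\widetilde F_k\circ\phi_k|\le CD_k=o(\delta_k).$$

Let $y_{0,k}=\alpha_k^\top\phi_k$, and let $y_{i,k}$ be the $i$th coordinate of $\phi_k$ for $i\ge1$. Since $F_k\circ\phi_k=0$, a Taylor expansion of $\widetilde g_k$ gives

$$R_k:=\sum_{i=0}^pb_{i,k}\circ y_{i,k}\longrightarrow R:=-g'(\alpha^\top\phi)\,\beta^\top\phi\quad\text{in }L_1(O).\tag{A.14}$$

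The limit $R$ is $C^2$.

Shrink $O$ so that, for $i\ne j$ and large $k$, we have $y_{i,k}(O)\subset I_i$, and $(y_{j,k},y_{i,k})$ can be completed by fixed coordinates of $\xi$ to a diffeomorphism. This is possible by (A.13) and (C2). Let $\chi\ge0$ be smooth, compactly supported in $O$, and positive at $\phi^{-1}(x^*)$.

Under the measure $\chi\,d\xi$, let $q_{j,k}$ be the density of $y_{j,k}$, and let $q_{ji,k}$ be the joint density of $(y_{j,k},y_{i,k})$. By the change of variables formula, these densities converge uniformly to $C^2$ functions. The limit of $q_{j,k}$ is positive at $t$.

Let $\rho_k$ be the density of the image of $\chi R_k\,d\xi$ under $y_{j,k}$. By (A.14) and the same formula, $\rho_k$ converges in $L_1$ to a $C^2$ function. The definition of $R_k$ gives

$$q_{j,k}(a)\,b_{j,k}(a)=\rho_k(a)-\sum_{i\ne j}\int_{I_i}q_{ji,k}(a,a')\,b_{i,k}(a')\,da'.$$

By the weak convergence in Step 2, each integral converges boundedly to a $C^2$ function of $a$. So $b_{j,k}$ converges in $L_1$ near $t$ to a $C^2$ function. By compactness of $\bar I_j$, we obtain $b_{j,k}\to b_j$ in $L_1(I_j)$, with $b_j\in C^2(I_j)$ and

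$$\|\beta\|+\sum_{j=0}^p\int_{I_j}|b_j|=1.\tag{A.15}$$

*Step 4: the limit is zero.* Applying (A.14) around each point of $S'$ shows that

$$H=b_0(u)+g'(u)\beta^\top x+\sum_{j=1}^pb_j(x_j)$$

vanishes on $S'$. Conclusion (I) holds, by Lemma A.1 with $k=2$ under (i) and by Lemma A.2(b) under (ii). In particular, $\nabla H=c\nabla F$ and $\nabla^2H=c\nabla^2F$ on $S'$. With $\kappa=b_0''+g'''\beta^\top x-cg''$, the off-diagonal entries give

$$\kappa\alpha_i\alpha_j+g''(\alpha_i\beta_j+\alpha_j\beta_i)=0,\qquad i\ne j.\tag{A.16}$$

At a point where $g''\ne0$, the vector $\zeta=\beta+\kappa\alpha/(2g'')$ satisfies $\alpha_i\zeta_j+\alpha_j\zeta_i=0$ for all $i\ne j$. If $d\ge3$, this forces $\zeta=0$, and $\beta\perp\alpha$ gives $\beta=0$.

If $d=2$, it forces the support of $\beta$ to lie in that of $\alpha$. If $\beta\ne0$, then $u$ and $\beta^\top x$ have independent differentials on $S'$. Equation (A.16) then gives $g'''=0$ on an interval, contrary to (3).

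Thus $\beta=0$. As in the proof of Theorem 2.1, $b_j=cm_j+A_j$ on $I_j$, with affine $A_j$ and $\sum_jA_j(y_j)\equiv0$. The $b_j$ inherit the linear constraints in (4), so every $A_j=0$. Finally, the scale constraint gives

$$1=\sum_{j=1}^p\int_{J_j}|m_{j,k}+\delta_kb_{j,k}|=1+c\delta_k+o(\delta_k).$$

So $c=0$, which contradicts (A.15). ∎

### A.5. Proof of Theorem 4.2

Uniformly on $\Theta$,

$$\operatorname{vol}\{|F_\theta|\le t\}\le Ct,\qquad t>0.\tag{A.17}$$

To see this, divide $\mathcal X$ into cubes of a fixed small size. On each cube that meets $\{|F_\theta|\le1/(2L)\}$, one partial derivative is bounded away from zero.

*Upper bound.* Let $\mathcal E(\widetilde\theta)=E[Z\{\operatorname{sgn}F_\theta(X)-\operatorname{sgn}F_{\widetilde\theta}(X)\}]$. This is twice the integral of $|\eta|$, with respect to the law of $X$, over the set where the signs differ. By (A.17), $|F_\theta|\ge cD(\widetilde\theta,\theta)$ on at least half of that set by volume. Hence (C3) gives $\mathcal E(\widetilde\theta)\ge cD(\widetilde\theta,\theta)^{1+\gamma}$.

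Choose $\theta^*\in\Theta_n$ with $\|F_{\theta^*}-F_\theta\|_\infty\le\epsilon_n$. Then $D(\theta^*,\theta)\le C\epsilon_n$ and $\mathcal E(\theta^*)\le C\epsilon_n^{1+\gamma}$.

Consider $\widetilde\theta\in\Theta_n$ with $D=D(\widetilde\theta,\theta)\ge t\epsilon_n$, where $t$ exceeds a large constant. The variables $Z_i\{\operatorname{sgn}F_{\theta^*}(X_i)-\operatorname{sgn}F_{\widetilde\theta}(X_i)\}$ are bounded by $2$. They have mean at least $cD^{1+\gamma}$ and second moment at most $CD$. By Bernstein's inequality, their sum is nonpositive with probability at most $\exp(-cnD^{1+2\gamma})$. Since $n\epsilon_n^{1+2\gamma}=\epsilon_n^{-1/s}$, a union bound gives

$$P\{D(\widehat\theta,\theta)\ge t\epsilon_n\}\le\exp\{(C-ct)\epsilon_n^{-1/s}\}.$$

Integrating over $t$ gives $E\,D(\widehat\theta,\theta)\le C\epsilon_n$. Theorem 4.1 now yields the upper bound.

*Lower bound.* Let $X$ be uniform, let $h=\epsilon_n^{1/s}$, and fix a small $a>0$. By (A.17), the set $\mathcal B=\{|F^0|\le2a\epsilon_n\}$ has volume at most $C\epsilon_n$. Place $\lfloor|J_0|/h\rfloor$ disjoint intervals of length $h$ in $J_0$. For at least half of them, the part of $\mathcal B$ on which $x^\top\alpha^0$ lies in the interval has volume at most $C\epsilon_nh$. Keep these $q\ge c/h$ intervals.

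Let $\psi_1,\ldots,\psi_q$ be copies of a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have support in these intervals. For $\omega\in\{0,1\}^q$, obtain $\theta_\omega$ from $\theta^0$ by replacing $g^0$ with

$$g_\omega=g^0+a\epsilon_n\sum_{l=1}^q\omega_l\psi_l.$$

This preserves (4) and changes the Hölder norm by at most $Ca$. The perturbation tends to zero in $C^3$ because $s>3$. By (C1), $\theta_\omega\in\mathcal N$ for small $a$ and large $n$.

Put $c_0=\{(p+1)L\}^{-\gamma}/2$, and define

$$\eta_\omega=c_0\operatorname{sgn}(F_{\theta_\omega})|F_{\theta_\omega}|^\gamma\ \text{ on }\mathcal B,\qquad\eta_\omega=c_0\operatorname{sgn}(F^0)|F^0|^\gamma\ \text{ off }\mathcal B.$$

Then $|\eta_\omega|\le1/2$. Off $\mathcal B$ we have $1/2\le F_{\theta_\omega}/F^0\le3/2$, so the resulting law lies in $\mathcal P(\theta_\omega)$ when $M$ is large enough.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two samples is at most

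$$Cn\int(\eta_\omega-\eta_{\omega'})^2\le Cn\epsilon_n^{2\gamma+1}h=C.$$

By Assouad's lemma [14, Theorem 2.12], bounded divergence between neighbors implies that every estimator of $\omega$ has maximum expected Hamming loss at least $cq$. Given $\bar g$, estimate each $\omega_l$ by the nearer of the two candidates in $L_1$ on the $l$th interval. Each wrong coordinate contributes at least $c\epsilon_nh$ to $\int_{J_0}|\bar g-g_\omega|$. The maximum risk is therefore at least $cq\epsilon_nh\ge c'\epsilon_n$. ∎
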